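\documentclass[11pt,a4paper]{article}

\usepackage{fullpage}
\usepackage[utf8]{inputenc}
\usepackage{amssymb,amsmath,amsthm,bm,enumerate}
\usepackage[round]{natbib}

\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\D}{\mathbb{D}}
\newcommand{\Uc}{\mathcal{U}}
\newcommand{\Nc}{\mathcal{N}}
\newcommand{\Ex}{\mathrm{E}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\diam}{\operatorname{diam}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\ip}[1]{\lfloor #1 \rfloor}
\renewcommand{\Pr}{\mathbb{P}}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cond}[thm]{Condition}
\numberwithin{equation}{section}

\title{The cost of the embedding dimension in testing\\ the strict stationarity of a time series}
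\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Tests of strict stationarity based on empirical distribution functions or autocopulas require an embedding dimension $h$. We determine what is lost when $h$ is large. For $n$ observations from a geometrically absolutely regular series and $h\le n^{1/3}$, the empirical autocopula converges uniformly at the rate $\sqrt{h/n}$ up to logarithms, whereas blocking arguments give $h/\sqrt n$. For independent observations, the error of the empirical distribution function of the overlapping $h$-tuples has the exact order $\sqrt{h\log h/n}$ on essentially the same range. If only $k$ unknown lags among the first $h$ matter and $kh^2\le n$, the rate is $\sqrt{k/n}$ up to logarithms. From these results we derive a rank-based cumulative sum test that needs no choice of $h$, has asymptotically exact level, and is consistent against a change in any finite-dimensional distribution. A minimax lower bound shows that its detection rate is optimal up to logarithms, simultaneously in $k$ and $h$.
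\end{abstract}

\section{Introduction}

Most time series models presuppose stationarity, and checking this assumption is often the first step of an analysis. The available tests fall into two broad groups. Those of the first group examine second-order characteristics such as the spectrum \citep[see, e.g.,][]{PriSub69,DetPreVet11}. Those of the second group compare whole distributions, by means of empirical distribution functions (d.f.s) \citep{Ino01}, empirical autocopulas \citep{BFK19} or joint characteristic functions \citep{McGCho25}. Only the latter can address strict stationarity, but they must be told which finite-dimensional distributions to look at.

More formally, let $X_1,X_2,\dots$ be continuous random variables. Given an \emph{embedding dimension} $h$, set $\bm Y_t^{(h)}=(X_t,\dots,X_{t+h-1})$ and consider
\begin{equation}
\label{eq:H0}
H_0^{(h)}:\ \bm Y_1^{(h)},\bm Y_2^{(h)},\dots \text{ are identically distributed.}
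\end{equation}
Strict stationarity is the conjunction of all these hypotheses. \citet{BFK19} develop tests for fixed $h$ and discuss its choice in their Section~3.4. A small $h$ misses alternatives. A large $h$ leads, in their simulations, to a loss of power and to conservative levels, which they describe as a curse of dimensionality. They suggest $h\in\{2,3,4\}$ on heuristic grounds and leave a data-driven choice open. Two questions therefore remain. How much power must \emph{any} test lose as $h$ grows? Can one test do as well as if the right $h$ were known?

Both questions come down to the uniform error of the empirical d.f.\ of $\bm Y_1^{(h)},\dots,\bm Y_n^{(h)}$. For $n$ independent uniform vectors in dimension $h$, this error has the order $\sqrt{h/n}$ \citep{HNWW01,Doe14}; see also \citet{BucPak24} for margins of fixed size of high-dimensional empirical copulas. The vectors in~\eqref{eq:H0} overlap, however, so their dependence extends over $h$ time steps even if the $X_t$ are independent. General results for mixing sequences \citep{Yu94,DMR95} then replace $n$ by $n/h$ and yield the rate $h/\sqrt n$. We know of no better bound in the literature. Neither of its two factors $\sqrt h$ can simply be dropped: orthants have Vapnik--Chervonenkis dimension $h$, and some of them have a long-run variance of order $h$. Weighted sums over all dimensions, as in \citet{RyaRya10}, allow a change point to be estimated consistently but do not provide detection rates.

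Our main contribution is to show that the two factors do not multiply. Up to logarithms, the error is $\sqrt{h/n}$ for $h\le n^{1/3}$, for every geometrically absolutely regular series and without any smoothness assumption on its autocopulas. For independent $X_t$, the overlap costs exactly a factor of order $\sqrt{\log h}$. Moreover, what counts is the number $k$ of lags that are involved rather than the largest lag. We use these bounds to construct a test that examines all pairs $(k,h)$ in a polynomial range at once, and we prove that no test improves on it by more than logarithmic factors, even with $k$ and $h$ known. This answers both questions on that range.

The proofs borrow from two areas. In high dimension, an orthant has non-negligible probability only if most of its thresholds are extreme. We therefore approximate covariances by counting clusters of exceedances, in the spirit of \citet{OBr87} and \citet{AGG89}. The approximation is a smooth function of a convolution, whose entropy we bound by Maurey's empirical method in a Fourier norm. The latter device was used for quadratic forms by \citet{RudVer08} and \citet{KMR14}. The factor $\sqrt{\log h}$ has the same origin as in the norm of a random Toeplitz matrix \citep{Mec07}.

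The paper is organized as follows. The uniform bounds are stated in Section~\ref{sec:bounds}. The test, its validity, its power and the lower bound are presented in Section~\ref{sec:test}, and Section~\ref{sec:conc} discusses what remains open. Auxiliary results and proofs are given in two appendices. Throughout, `$\leadsto$' denotes weak convergence. We write $A\lesssim B$ or $A=O(B)$ if $|A|\le KB$ for a constant $K$ depending at most on the number $L$ in Condition~\ref{cond:mix} below, and $A\asymp B$ if $A\lesssim B\lesssim A$.

\section{The serial empirical process in growing dimension}
\label{sec:bounds}

Let $\beta_r$, $r\ge1$, be the absolute regularity coefficients of $(X_t)_{t\in\Z}$. Under stationarity, $\beta_r$ is the total variation distance between the joint law of $(X_t)_{t\le0}$ and $(X_t)_{t\ge r}$ and the product of its two margins.

\begin{cond}
\label{cond:mix}
The sequence $(X_t)_{t\in\Z}$ is strictly stationary with continuous marginal d.f.\ $G$, and $\beta_r\le Le^{-r/L}$ for all $r\ge1$ and some $L\ge2$.
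\end{cond}

It is convenient to treat all dimensions together. Let $U_t=G(X_t)$. A \emph{profile} is a sequence $u=(u_j)_{j\in\Z}$ in $[0,1]$ whose \emph{support} $\{j:u_j<1\}$ is finite. Set
\[
I_t(u)=\1(U_{t+j}\le u_j\text{ for all }j),\qquad C(u)=\Ex\{I_0(u)\}.
\]
For $2\le k\le h$, let $\Uc_{k,h}$ be the set of profiles whose support consists of at most $k$ points of $\{0,\dots,h-1\}$. We identify $\Uc_{h,h}$ with $[0,1]^h$. On this set, $C$ is the lag $h-1$ autocopula $C^{(h)}$. For $a\in\R^n$, define
\[
\B_n^a(i,u)=\frac1{\sqrt n}\sum_{t=1}^i a_t\{I_t(u)-C(u)\},\qquad
\|\B_n^a\|_{k,h}=\max_{i\le n}\sup_{u\in\Uc_{k,h}}|\B_n^a(i,u)|.
\]
When all $a_t$ equal one, this is the sequential serial empirical process, denoted by $\B_n$. General weights will be needed for the bootstrap.

\begin{thm}
\label{thm:main}
Under Condition~\ref{cond:mix}, for all $2\le k\le h\le n$ and $a\in\R^n$,
\[
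\Ex\|\B_n^a\|_{k,h}\lesssim\frac{\|a\|_2}{\sqrt n}\,\sqrt k\,\log^7h+\|a\|_\infty\frac{kh\log^2n}{\sqrt n}.
\]
\end{thm}

In particular, $\Ex\|\B_n\|_{k,h}\lesssim\sqrt k\log^7h$ as soon as $kh^2\log^4n\le n$. The bound carries over to ranks. Let $G_n$ be the empirical d.f.\ of $X_1,\dots,X_{n+h-1}$. The empirical autocopula $C_{1:n}^{(h)}$ is the empirical d.f.\ of the vectors $(G_n(X_t),\dots,G_n(X_{t+h-1}))$, $t\le n$.

\begin{cor}
\label{cor:cop}
Under Condition~\ref{cond:mix}, if $2\le h=h_n\le n^{1/3}$, then
\[
\sup_{u\in[0,1]^h}|C_{1:n}^{(h)}(u)-C^{(h)}(u)|=O_\Pr\big(\sqrt{h/n}\,\log^7n\big).
\]
\end{cor}

The next result shows that the logarithm in Theorem~\ref{thm:main} cannot be removed altogether, and gives its exact power under serial independence.

\begin{thm}
\label{thm:iid}
Let the $X_t$ be independent and identically distributed (i.i.d.) with a continuous d.f. If $2\le h\le n$ and $h^3\log^2n\le n$, then, with universal constants,
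\[
\Ex\sup_{u\in[0,1]^h}|\B_n(n,u)|\asymp\Ex\|\B_n\|_{h,h}\asymp\sqrt{h\log h}.
\]
\end{thm}

Equivalently, the overlapping $h$-tuples of an i.i.d.\ uniform sequence have expected star discrepancy of order $\sqrt{h\log h/n}$, against $\sqrt{h/n}$ for $n$ non-overlapping ones.

\section{A rank-based test sensitive to departures from $H_0^{(h)}$ for all $h$}
\label{sec:test}

In this section, the data are $X_1,\dots,X_{n+\ip{\sqrt n}}$, so that $\bm Y_1^{(h)},\dots,\bm Y_n^{(h)}$ are observed for every $h\le\sqrt n$.

\subsection{Test statistic}

Let $\mathcal X_{k,h}$ be the set of $\bm x\in(-\infty,\infty]^h$ with at most $k$ finite coordinates, and let $F_n^{(h)}$ be the empirical d.f.\ of $\bm Y_1^{(h)},\dots,\bm Y_n^{(h)}$. The component cumulative sum statistics are
\[
S_{n,k,h}=\max_{i\le n}\sup_{\bm x\in\mathcal X_{k,h}}|\D_n(i,\bm x)|,\qquad
\D_n(i,\bm x)=\frac1{\sqrt n}\sum_{t=1}^i\big\{\1(\bm Y_t^{(h)}\le\bm x)-F_n^{(h)}(\bm x)\big\}.
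\]
They depend on the data only through their ranks. Let $\mathcal I_n$ be the set of pairs $(k,h)$ of powers of two such that $2\le k\le h$ and $kh^2\log^5n\le8n$. The global statistic is
\begin{equation}
\label{eq:T}
T_n=\max_{(k,h)\in\mathcal I_n}\frac{S_{n,k,h}}{w_{k,h}},\qquad w_{k,h}=\sqrt k\,(\log_2h)^{10}.
\end{equation}

\subsection{Bootstrap and validity under the null hypothesis}

We use Gaussian dependent multipliers \citep{BucKoj16}. Let $(\xi_t^{[j]})_{t\in\Z}$, $j\ge1$, be independent centered stationary Gaussian sequences, independent of the data, with covariance $\varphi(s/\ell_n)$ at lag $s$. Here $\varphi:\R\to[0,1]$ is even, continuous at zero, vanishes outside $[-1,1]$ and satisfies $\varphi(0)=1$. The bandwidth satisfies $1\le\ell_n\to\infty$ and $\ell_n=o(n^{1/2-\eps})$ for some $\eps>0$. Set
\[
\hat\B_n^{[j]}(i,\bm x)=\frac1{\sqrt n}\sum_{t=1}^i\xi_t^{[j]}\big\{\1(\bm Y_t^{(h)}\le\bm x)-F_n^{(h)}(\bm x)\big\}.
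\]
The replicates $S_{n,k,h}^{[j]}$ and $T_n^{[j]}$ are obtained by substituting $\hat\B_n^{[j]}(i,\bm x)-(i/n)\hat\B_n^{[j]}(n,\bm x)$ for $\D_n(i,\bm x)$. For $M_n\to\infty$, the approximate p-value is
\[
\hat p_n=\frac1{M_n}\sum_{j=1}^{M_n}\1(T_n^{[j]}\ge T_n).
\]

\begin{thm}
\label{thm:level}
Under Condition~\ref{cond:mix}, there is a random variable $T$ with a continuous d.f.\ such that, for every $M$,
\[
(T_n,T_n^{[1]},\dots,T_n^{[M]})\leadsto(T,T^{[1]},\dots,T^{[M]}),
\]
where the $T^{[j]}$ are independent copies of $T$. Consequently, $\hat p_n\leadsto\mathrm{Uniform}(0,1)$.
\end{thm}

\subsection{Behavior under alternatives}

For $\Delta>0$, let $\mathcal A_n(k,h,\Delta)$ be the set of all laws of the data for which there are $i\le n$ and $\bm x\in\mathcal X_{k,h}$ with
\begin{equation}
\label{eq:alt}
|\Ex\{\D_n(i,\bm x)\}|\ge\sqrt n\,\Delta,\qquad\Var\{\D_n(i,\bm x)\}\le Lk.
\end{equation}
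The first condition says that the averages of $\Pr(\bm Y_t^{(h)}\le\bm x)$ over $t\le i$ and over $t>i$ differ by at least $\Delta/\{(i/n)(1-i/n)\}$. The change may be abrupt or gradual. The second condition concerns this single pair $(i,\bm x)$. For $k=h$ and a suitable $L$, it holds whenever the strong mixing coefficients of the data have a sum of order at most $h$. Thus the memory of an alternative may be as long as the embedding dimension.

\begin{thm}
\label{thm:power}
For all sufficiently large $n$, all $2\le k\le h$ with $kh^2\log^5n\le n$, and all $\Delta>0$,
\[
\sup_{P\in\mathcal A_n(k,h,\Delta)}\Ex_P(\hat p_n)\lesssim\frac{\log^{10}h}{\Delta}\sqrt{\frac{\ell_nk}{n}}.
\]
Moreover, $\hat p_n\to0$ in probability whenever $n^{-1/2}S_{n,k,h}$ is bounded away from zero in probability for some fixed $k$ and $h$.
\end{thm}

By the ergodic theorem, the last statement covers a change at time $\ip{ns}$, $s\in(0,1)$, between any two distinct stationary ergodic laws.

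\subsection{On the cost of the embedding dimension}

The following lower bound applies to tests that know $k$ and $h$ and that control their level only under the law $P_0$ of i.i.d.\ standard uniform observations.

\begin{thm}
\label{thm:lower}
There is a universal constant $c>0$ with the following property. Let $18\le k\le h\le\sqrt n$ and $\eta\in(0,1)$. For every test $\Psi$, possibly randomized, there is a law
\[
P\in\mathcal A_n\big(k,h,c\eta\sqrt{k\log k/n}\big)\quad\text{such that}\quad\Ex_P(\Psi)\le\Ex_{P_0}(\Psi)+\eta.
\]
Under $P$, any $\ip{k/6}$ consecutive observations are i.i.d.\ standard uniform.
\end{thm}

The last sentence shows that the difficult alternatives cannot be seen in a much smaller embedding dimension.

Take $\ell_n$ of order $\log n$. By Theorems~\ref{thm:level}--\ref{thm:lower}, the smallest detectable change is then $\sqrt{k/n}$ up to logarithms, and the single test based on~\eqref{eq:T} attains this rate throughout the range $kh^2\log^5n\le n$. If $k=h$ and the null hypothesis is that the data are i.i.d., the exact rate is $\sqrt{h\log h/n}$. Indeed, $S_{n,h,h}\le2\|\B_n\|_{h,h}$ under the null, so that Theorem~\ref{thm:iid} and Chebyshev's inequality give an upper bound matching Theorem~\ref{thm:lower}.

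Hence a curse of dimensionality does exist, but it is mild. The required sample size is nearly linear in the number of lags involved, and a distant lag costs only logarithms. For instance, \citet[Section~3.4]{BFK19} consider a Gaussian autoregression with a single nonzero coefficient, at a large lag, which changes while the marginal variance stays constant. Such a series interleaves independent AR(1) series, and~\eqref{eq:alt} applies with $k=2$. The change is therefore detected at the parametric rate, up to logarithms, for any unknown lag up to about $\sqrt n$.

\section{Concluding remarks}
\label{sec:conc}

Our rates are optimal only for $kh^2$ up to about $n$, that is, for $h$ up to about $n^{1/3}$ when $k=h$. Beyond that range, the second term in Theorem~\ref{thm:main} dominates, and we do not know whether it is needed. Removing it appears to require a bound, uniform over $A\subset\{1,\dots,h\}$, on averages of the size of $(A-d_1)\cap\dots\cap(A-d_r)$ over few random tuples $(d_1,\dots,d_r)$. This resembles the problem of Szemer\'edi's theorem with random differences \citep[see][]{BriGop20}. The exact power of the logarithm also remains open under serial dependence, and for $k$ much smaller than $h$.

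The results concern rates, and we make no claim about small samples. The exponent in~\eqref{eq:T} is not optimized, and computing $T_n$ by enumeration is expensive for large $k$. For small $h$, the simulations of \citet{BFK19} favor ranks computed within subsamples. It would be useful to have a fast version of the test that shares this feature.

\appendix

\section{Auxiliary results}
\label{app:aux}

Condition~\ref{cond:mix} is assumed throughout this appendix. For a profile $u$, let $p_j(u)=1-u_j$ and $p(u)=\sum_jp_j(u)$. The shift is $(\tau_su)_j=u_{j-s}$ and $u\wedge v$ is the coordinatewise minimum, so that
\[
c_{uv}(s):=\Ex\{I_0(u)I_s(v)\}=C(u\wedge\tau_sv).
\]
When $u$ and $v$ are given, we write $D_t=I_t(u)-I_t(v)$.

\subsection{Mixing and chaining}

We use the coupling lemma of \citet{Ber79} in the following form. If $J_1,\dots,J_r$ are finite sets of integers with $\min J_{l+1}-\max J_l\ge m$, then the joint law of the vectors $(U_j)_{j\in J_l}$ is within $r\beta_m$, in total variation, of the product of their laws.

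Suppose that events $A$ and $A'$ depend on finite index sets $J$ and $J'$ that are at distance at least $m$, but may be interlaced. Splitting $J\cup J'$ into maximal runs from the same set gives
\begin{equation}
\label{eq:indep}
|\Pr(A\cap A')-\Pr(A)\Pr(A')|\le3|J\cup J'|\,\beta_m.
\end{equation}
Keeping only the constraints in the residue class modulo $m$ with the largest sum of the $p_j(u)$ gives
\begin{equation}
\label{eq:mass}
C(u)\le e^{-p(u)/m}+h\beta_m,\qquad u\in\Uc_{h,h}.
\end{equation}

For a pseudo-metric space $(\Uc,d)$, let $\Nc(\eps)$ be its covering number at radius $\eps$, and let
\[
\gamma_\alpha(\Uc,d)=\inf\sup_{u\in\Uc}\sum_{r\ge0}2^{r/\alpha}d(u,\Uc_r),
\]
where the infimum is over subsets with $|\Uc_0|=1$ and $|\Uc_r|\le2^{2^r}$. Passing to a subset of $\Uc$ at most doubles $\gamma_\alpha$, and $\gamma_2\lesssim\int_0^\infty\sqrt{\log\Nc(\eps)}\,\mathrm d\eps$ \citep[Chapter~2]{Tal14}. Suppose that $\mathcal P_r$, $r\ge0$, are partitions with $\log|\mathcal P_r|\le2^rE$ for some $E\ge1$, and let $\mathcal P_r(u)$ be the cell containing $u$. Choosing one point in each cell shows that
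\begin{equation}
\label{eq:part}
\gamma_2(\Uc,d)\lesssim\sqrt E\,\Big\{\diam\Uc+\sup_u\sum_{r\ge0}2^{r/2}\diam\mathcal P_r(u)\Big\}.
\end{equation}

\begin{lem}
\label{lem:chain}
Let $2\le k\le h\le n$, let $b\ge h$ be an integer and let $a_1,\dots,a_n\ge0$. Let $d$ be a pseudo-metric on $\Uc_{k,h}$ such that $\Var(\sum_{t\in B}a_tD_t)\le d(u,v)^2\sum_{t\in B}a_t^2$ for all $u,v$ and every block $B\subset\{1,\dots,n\}$ of $b$ consecutive integers. Then
\[
\sqrt n\,\Ex\|\B_n^a\|_{k,h}\lesssim\|a\|_2\,\gamma_2(\Uc_{k,h},d)+\|a\|_\infty(bk\log n+n^2\beta_{b-h+1}).
\]
\end{lem}

\begin{proof}
Let $\Uc'$ be the set of profiles in $\Uc_{k,h}$ with coordinates in $n^{-2}\Z$, so that $\log|\Uc'|\lesssim k\log n$. Every $u$ lies between two elements of $\Uc'$ at which $C$ differs by at most $k/n^2$. By monotonicity, restricting to $\Uc'$ changes $\sqrt n\|\B_n^a\|_{k,h}$ by at most $\|a\|_\infty$. Restricting $i$ to multiples of $b$ changes it by at most $b\|a\|_\infty$.

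Treat the odd and the even blocks separately. By the coupling lemma, blocks of the same parity may be replaced by independent ones at an expected cost of $O(n^2\beta_{b-h+1}\|a\|_\infty)$. Let $Z_u$ be the vector of partial sums of the resulting independent centered block sums. Bernstein's maximal inequality gives
\[
\Pr\{\|Z_u-Z_v\|_\infty>\sqrt x\,d_2(u,v)+x\,d_1(u,v)\}\le2e^{-x},\qquad x>0,
\]
with $d_2=K\|a\|_2d$ and $d_1(u,v)=Kb\|a\|_\infty\1(u\ne v)$ for a universal $K$. For a process with such increments, $\Ex\sup_u\|Z_u-Z_{u^0}\|_\infty\lesssim\gamma_2(\Uc',d_2)+\gamma_1(\Uc',d_1)$ for any $u^0\in\Uc'$ \citep[Theorem~3.5]{Dir15}. Take for $u^0$ the profile with empty support, so that $Z_{u^0}=0$, and note that $\gamma_1(\Uc',d_1)\lesssim b\|a\|_\infty\log|\Uc'|$.
\end{proof}

\subsection{A relative Poisson approximation}

In the rest of this appendix, $h\ge2$ is fixed and $m$ is the smallest integer such that $m\ge10\log h$ and $\beta_m\le h^{-10}$. Thus $m\asymp\log h$. All profiles are supported in $[-h-2m,2h+2m]$, so the error in~\eqref{eq:indep} is $O(h^{-9})$. Let
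\[
\tilde p_j(u)=\sum_{|l-j|<2m}p_l(u).
\]
Call $j$ a \emph{hit} of $u$ if $U_j>u_j$, and let $H_J(u)$ be the event that the set $J$ contains a hit. A hit $j$ \emph{ends a cluster} if there is no hit in $(j,j+2m)$. The expected number of clusters is
\[
\lambda(u)=\sum_j\big[\Pr\{H_{[j,j+2m)}(u)\}-\Pr\{H_{(j,j+2m)}(u)\}\big].
\]
The usual approximation $C(u)\approx e^{-\lambda(u)}$ fails when some thresholds are not extreme. The next lemma compares two profiles instead. Its error term is a sum over the coordinates at which they differ.

\begin{lem}
\label{lem:pois}
Let $w\le v$ be profiles and suppose that
\[
\mathcal E(v,w):=\sum_j(v_j-w_j)\,\tilde p_j(w)+h^{-8}\le4.
\]
Then $e^{\lambda(v)-\lambda(w)}\lesssim1$ and $C(w)=C(v)e^{\lambda(v)-\lambda(w)}+O(\mathcal E(v,w))$.
\end{lem}

\begin{proof}
Suppose first that $v$ and $w$ differ only at $j$. Let $A=\{w_j<U_j\le v_j\}$ and $\mathcal E_j=(v_j-w_j)\tilde p_j(w)+h^{-9}$. Let $H_1$, $H_2$ and $H_3$ be the events that $v$ has a hit $l$ with $0<|l-j|<m$, with $m\le|l-j|<2m$ and with $|l-j|\ge2m$, respectively. Put $\mu_j=\Pr(A\setminus H_1)$.

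By~\eqref{eq:indep}, $\Pr(A\cap H_2)\lesssim\mathcal E_j$. Applying~\eqref{eq:indep} to $A\setminus H_1$ and $H_3^c$ as well, we get
\[
C(v)-C(w)=\Pr\{A\setminus(H_1\cup H_2\cup H_3)\}=\mu_j\Pr(H_3^c)+O(\mathcal E_j).
\]
Now $0\le\Pr(H_3^c)-C(v)\le\tilde p_j(w)$ and $\mu_j\le v_j-w_j\le\tilde p_j(w)$. Hence
\[
C(w)=C(v)(1-\mu_j)+O(\mathcal E_j)=C(v)e^{-\mu_j}+O(\mathcal E_j).
\]

Outside $A$, the two profiles have the same hits. On $A$, a hit is added at $j$. If $l^-<j<l^+$ are the nearest other hits, possibly infinite, the number of clusters increases by
\[
\1(j-l^-\ge2m)+\1(l^+-j\ge2m)-\1(l^+-l^-\ge2m).
\]
This lies in $[-1,1]$, and it equals the indicator of $H_1^c$ outside $H_2$. Therefore $\lambda(w)-\lambda(v)=\mu_j+O(\mathcal E_j)$.

In general, pass from $v$ to $w$ one coordinate at a time. There are $O(h)$ steps, and every intermediate profile has $\tilde p_j\le\tilde p_j(w)$. Since $e^{-\mu_j}\le1$, the errors add up. Thus, for some $\mu\ge0$,
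\[
C(w)=C(v)e^{-\mu}+O(\mathcal E(v,w)),\qquad\lambda(w)-\lambda(v)=\mu+O(\mathcal E(v,w)).
\]
Both assertions follow because $\mathcal E(v,w)\le4$.
\end{proof}

The function $\lambda$ has a useful bilinear structure. In the Hilbert space $L^2(\Pr)\oplus L^2(\Pr)$, define
\[
\phi_j(u)=\big(\1\{U_l>u_{j+l}\text{ for some }0\le l<2m\},\ \1\{U_l>u_{j+l}\text{ for some }0<l<2m\}\big).
\]
Let $[f,g]=\Ex(f_1g_1)-\Ex(f_2g_2)$, so that $|[f,g]|\le\|f\|\|g\|$. Since $H_J(u\wedge v)=H_J(u)\cup H_J(v)$, inclusion--exclusion and stationarity give
\begin{equation}
\label{eq:bilin}
\lambda(u\wedge\tau_sv)=\lambda(u)+\lambda(v)-\rho_{uv}(s),\qquad\rho_{uv}(s)=\sum_j[\phi_j(u),\phi_{j-s}(v)].
\end{equation}
For $u\in\Uc_{k,h}$, at most $2mk$ of the $\phi_j(u)$ are nonzero, and $\|\phi_j(u)\|^2\le2\sum_{0\le l<2m}p_{j+l}(u)$. If $p(u)\le m^2$, it follows that
\begin{equation}
\label{eq:norms}
\sum_j\tilde p_j(u)\le4m^3,\qquad\sum_j\|\phi_j(u)\|^2\le4m^3,\qquad\sum_j\|\phi_j(u)\|\le\sigma:=3m^2\sqrt k.
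\end{equation}
For a finitely supported sequence $\psi=(\psi_j)$ in this Hilbert space, let $\|\psi\|_*=\sup_{\omega\in\R}\|\sum_je^{\ii j\omega}\psi_j\|$, the norm being taken in the complexification.

\subsection{Entropy in the spectral metric}

Define a pseudo-metric on $\Uc_{k,h}$ by
\begin{equation}
\label{eq:d}
d(u,v)^2=\sup_{\omega\in\R}\sum_{s\in\Z}e^{\ii s\omega}\,\Cov(D_0,D_s).
\end{equation}
It is the smallest constant such that $\Var(\sum_ta_tD_t)\le d(u,v)^2\sum_ta_t^2$ for all finitely supported $a$. Part~(ii) of the next lemma is the main estimate of the paper. It says that few orthants can be distinguished at the scale of large variances.

\begin{lem}
\label{lem:ent}
The space $(\Uc_{k,h},d)$ has the following properties.
\begin{enumerate}[(i)]
\item $\log\Nc(\eps)\lesssim k\log(h/\eps)$ for $0<\eps\le1$.
\item For every integer $1\le R\le k$, it can be partitioned into $\exp\{O(m^4R)\}$ cells of diameter $O(m^4\sqrt{k/R})$.
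\item Its diameter is $O(m^4\sqrt k)$.
\end{enumerate}
\end{lem}

\begin{proof}
\emph{Step 1: reductions.} We have $|\Cov(D_0,D_s)|\le\Ex|D_0|$ for all $s$, and $|\Cov(D_0,D_s)|\le4\beta_{|s|-h+1}$ for $|s|\ge h$. Taking geometric means,
\begin{equation}
\label{eq:crude}
d(u,v)^2\lesssim h(\Ex|D_0|)^{1/2},\qquad\Ex|D_0|\le\min\Big\{\sum_j|u_j-v_j|,\ C(u)+C(v)\Big\}.
\end{equation}
Choosing the support and discretizing the coordinates proves~(i).

By~\eqref{eq:mass} and~\eqref{eq:crude}, the profiles with $p(u)>m^2$ form a cell of diameter $O(1)$. Rounding the coordinates of any other profile up to multiples of $h^{-9}$ moves it by $O(1)$. For~(ii), it thus suffices to consider profiles with coordinates in $h^{-9}\Z$ and $p(u)\le m^2$.

\smallskip
\emph{Step 2: the partition.} Given such a profile $u$, define a random sequence $Z$ as follows. With probability $\|\phi_j(u)\|/\sigma$, it equals $\sigma\phi_j(u)/\|\phi_j(u)\|$ at position $j$ and zero elsewhere. With the remaining probability, it is zero. Then $\Ex Z=\phi(u)$.

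Let $\bar Z$ be the mean of $R$ independent copies of $Z$. For fixed $\omega$, the norm of $\sum_je^{\ii j\omega}\{\bar Z_j-\phi_j(u)\}$ has expectation at most $\sigma/\sqrt R$. By the bounded differences inequality, it exceeds $\sigma(1+x)/\sqrt R$ with probability at most $e^{-x^2/2}$. As a function of $\omega$, it is Lipschitz with constant $O(\sigma h)$. A union bound over $h^2$ equally spaced frequencies provides a realization $\bar Z(u)$ such that
\[
\|\bar Z(u)-\phi(u)\|_*\lesssim\sigma\sqrt{m/R}.
\]
A nonzero value of $Z$ is determined by a position and $2m$ coordinates of $u$. As $u$ varies, $\bar Z(u)$ therefore takes $\exp\{O(m^2R)\}$ values.

Call a lag $j$ \emph{heavy} for $u$ if $\tilde p_j(u)>1/R$. By~\eqref{eq:norms}, there are at most $4m^3R$ heavy lags. Put $u$ and $v$ in the same cell if
\begin{enumerate}[(a)]
\item they have the same heavy lags and agree at these lags;
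\item $\ip{h^2C(u)}=\ip{h^2C(v)}$ and $\ip{h^2\lambda(u)}=\ip{h^2\lambda(v)}$;
\item $\bar Z(u)=\bar Z(v)$.
\end{enumerate}
As $0\le\lambda(u)\le m^2$, there are $\exp\{O(m^4R)\}$ cells. Fix $u$ and $v$ in one cell, and let $\psi=\phi(v)-\phi(u)$. By~(c),
\begin{equation}
\label{eq:psi}
\|\psi\|_*^2\lesssim m^5k/R.
\end{equation}

\smallskip
\emph{Step 3: the joint probabilities.} Let $x$ and $y$ range over $\{u,v\}$, and let $s$ range over $|s|\le h+2m$. Define
\begin{gather*}
a(s)=\sum_{x,y}\sum_j\tilde p_j(x)\tilde p_{j-s}(y),\qquad r(s)=\sum_{x,y}\sum_j\|\phi_j(x)\|\|\phi_{j-s}(y)\|,\\
\eps(s)=a(s)+h^{-2}+\frac{m^2}R\,\1\{r(s)>1\}.
\end{gather*}
Then $|\rho_{xy}(s)|\le r(s)$. By~\eqref{eq:norms} and since $R\le k$,
\begin{equation}
\label{eq:sums}
\sum_sa(s)\lesssim m^6,\qquad\sum_sr(s)\lesssim m^4k,\qquad\sum_s\eps(s)\lesssim m^6k/R.
\end{equation}
We claim that there is $\kappa(s)\ge0$, not depending on $x$ and $y$, such that
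\begin{equation}
\label{eq:claim}
\kappa(s)e^{\rho_{xy}(s)}\lesssim1,\qquad c_{xy}(s)=\kappa(s)e^{\rho_{xy}(s)}+O(\eps(s)).
\end{equation}
If $\eps(s)>1$, take $\kappa(s)=0$. Otherwise we distinguish two cases.

Suppose that $r(s)>1$. Let $g$ be the profile that equals $u$ and $v$ at the heavy lags and one elsewhere, and let $g'=g\wedge\tau_sg$. Then
\begin{align*}
\mathcal E(g',x\wedge\tau_sy)&\le\sum_j\{(g_j-x_j)+(g_{j-s}-y_{j-s})\}\{\tilde p_j(x)+\tilde p_{j-s}(y)\}+h^{-8}\\
&\le2m^2/R+2a(s)+h^{-8}\le2\eps(s),
\end{align*}
because $g_j-x_j\le p_j(x)$, and $g_j-x_j=0$ unless $\tilde p_j(x)\le1/R$. Lemma~\ref{lem:pois}, \eqref{eq:bilin} and~(b) give~\eqref{eq:claim} with $\kappa(s)=C(g')e^{\lambda(g')-2\lambda(u)}$.

Suppose that $r(s)\le1$, and write $z=\tau_sy$. Obtain $x^\circ$ from $x$ by replacing $x_j$ by one whenever $p_j(x)\le p_l(z)$ for some $l$ with $|l-j|<2m$. Define $z^\circ$ in the same way, with the roles of $x$ and $z$ exchanged. The supports of $x^\circ$ and $z^\circ$ are at distance at least $2m$. Indeed, two closer points $j$ and $l$ would satisfy $p_j(x)>p_l(z)>p_j(x)$. By~\eqref{eq:bilin} and~\eqref{eq:indep},
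\[
\lambda(x^\circ\wedge z^\circ)=\lambda(x^\circ)+\lambda(z^\circ),\qquad C(x^\circ\wedge z^\circ)=C(x^\circ)C(z^\circ)+O(h^{-9}).
\]
Both $x_j^\circ-x_j$ and $z_j^\circ-z_j$ are at most $\min\{\tilde p_j(x),\tilde p_j(z)\}$, while $\tilde p_j(x\wedge z)\le2\max\{\tilde p_j(x),\tilde p_j(z)\}$. Hence $\mathcal E(x^\circ,x)$, $\mathcal E(z^\circ,z)$ and $\mathcal E(x^\circ\wedge z^\circ,x\wedge z)$ are all at most $4a(s)+h^{-8}\le4\eps(s)$. Since $|\rho_{xy}(s)|\le1$, three applications of Lemma~\ref{lem:pois} yield
\begin{align}
c_{xy}(s)&=C(x^\circ)e^{\lambda(x^\circ)-\lambda(x)}\;C(z^\circ)e^{\lambda(z^\circ)-\lambda(z)}\;e^{\rho_{xy}(s)}+O(\eps(s))\nonumber\\
&=C(x)C(y)e^{\rho_{xy}(s)}+O(\eps(s)).\label{eq:weak}
\end{align}
By~(b), \eqref{eq:claim} holds with $\kappa(s)=C(u)^2$.

\smallskip
\emph{Step 4: the diameter of a cell.} We drop the argument $s$, put $\gamma=\rho_{uu}-\rho_{uv}-\rho_{vu}+\rho_{vv}$, and use
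\begin{equation}
\label{eq:taylor}
|e^\theta-e^{\theta_0}(1+\theta-\theta_0)|\le\max(e^\theta,e^{\theta_0})(\theta-\theta_0)^2.
\end{equation}
Together with~\eqref{eq:claim} and~(b), this gives
\begin{align*}
\Cov(D_0,D_s)&=c_{uu}-c_{uv}-c_{vu}+c_{vv}-\{C(u)-C(v)\}^2\\
&=\kappa e^{\rho_{uu}}\gamma+O\Big(\eps+\sum_{x,y}(\rho_{xy}-\rho_{uu})^2\Big).
\end{align*}
We may replace $\kappa e^{\rho_{uu}}$ by $c_{uu}$ in the last line. Indeed, they differ by $O(\min(1,\eps))$, and $\min(1,\eps)|\gamma|\le\eps+\gamma^2$.

Each difference $\rho_{xy}-\rho_{uu}$ is a sum of at most two cross-correlations of $\psi$ with $\phi(u)$ or $\phi(v)$. By Parseval's identity and~\eqref{eq:norms},
\[
\sum_s\{\rho_{xy}(s)-\rho_{uu}(s)\}^2\lesssim m^3\|\psi\|_*^2.
\]
Next, $\gamma(s)=\sum_j[\psi_j,\psi_{j-s}]$ vanishes for $|s|>h+2m$, and its Fourier transform is bounded by $\|\psi\|_*^2$. The sequence $c_{uu}$ is positive definite on $\Z$. By Herglotz's theorem, it is the Fourier transform of a positive measure of mass $c_{uu}(0)\le1$. Therefore
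\[
\sup_\omega\Big|\sum_se^{\ii s\omega}c_{uu}(s)\gamma(s)\Big|\le\|\psi\|_*^2.
\]
The covariances at lags $|s|>h+2m$ contribute $O(1)$ to~\eqref{eq:d}. By~\eqref{eq:psi} and~\eqref{eq:sums}, we conclude that $d(u,v)^2\lesssim m^8k/R$, which is~(ii).

\smallskip
\emph{Step 5: proof of (iii).} We bound the distance from $u$ to the profile with empty support. Its square is at most $\sum_{s\in\Z}|c_{uu}(s)-C(u)^2|$. If $p(u)>m^2$, this sum is $O(h\sqrt{C(u)})=O(1)$, as in Step~1. Otherwise we may assume that $u$ is rounded, and apply Step~3 with $v=u$ and $R=1$. For $|s|\le h+2m$, we have $|c_{uu}(s)-C(u)^2|\lesssim r(s)+\eps(s)$. This is trivial if one of the two terms exceeds one, and follows from~\eqref{eq:weak} if not. Now use~\eqref{eq:sums}.
\end{proof}

\section{Proofs}
\label{app:proofs}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $d$ be as in~\eqref{eq:d}. In the entropy integral, use Lemma~\ref{lem:ent}(i) for radii up to order $m^4$. For larger radii, use parts~(ii) and~(iii), with $R$ ranging over the powers of two up to $k$. This gives
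\[
\gamma_2(\Uc_{k,h},d)\lesssim m^4\sqrt{km}+\sum_Rm^4\sqrt{k/R}\,\sqrt{m^4R}\lesssim m^7\sqrt k.
\]
Apply Lemma~\ref{lem:chain} to the positive and negative parts of $a$, with $b=h+\lceil2L\log n\rceil$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:cop}]
Almost surely, the $X_t$ and the $U_t$ have the same ranks, so we may take $X_t=U_t$. Split the sample into $\lceil3L\log n\rceil$ residue classes. Apply the coupling lemma and Bernstein's inequality in each class, on a grid of mesh $n^{-2}$. By monotonicity, we obtain $\zeta\asymp\log n/\sqrt n$ such that, with probability tending to one,
\[
|G_n(y)-y|\le\zeta\sqrt{1-y}+\zeta^2\qquad\text{for all }y\in[0,1].
\]
Given $u$, let $v_j=\inf\{y:G_n(y)>u_j\}\wedge1$. Then $G_n(U_t)\le u_j$ if and only if $U_t<v_j$. Taking left limits, we find $|C_{1:n}^{(h)}(u)-C(v)|\le n^{-1/2}\|\B_n\|_{h,h}$, which has the required order by Theorem~\ref{thm:main}.

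On the above event, $|v_j-u_j|\lesssim\zeta\sqrt{1-u_j}+\zeta^2$. Hence
\[
|C(v)-C(u)|\le\sum_j|v_j-u_j|\lesssim\zeta\sqrt{hp(u)}+h\zeta^2.
\]
For any constant $K$, this suffices if $p(u)\le K\log^2n$. Otherwise the same inequality gives $p(v)\ge p(u)/2$ for large $n$. If $K$ is large enough, \eqref{eq:mass} with $m=\lceil3L\log n\rceil$ then shows that $C(u)+C(v)\lesssim1/n$.
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:iid}]
Let $d_0(u,v)^2=h^{-1}\Ex(D_1+\dots+D_h)^2\le h\Ex|D_0|$. By Lemma~\ref{lem:chain} with $b=h$, it suffices to show that $\gamma_2([0,1]^h,d_0)\lesssim\sqrt{h\log h}$.

\smallskip
\emph{Step 1: a Fourier bound for $d_0$.} Under independence there is an exact analogue of~\eqref{eq:claim}, and we redefine $\phi$ and $\rho$ accordingly. Let $q=2h$, and index lags $j$ and frequencies $f$ by $\Z/q\Z$. For $u\in(0,1]^h$, extended by ones, set
\[
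y_j=-q\log u_j,\qquad\Lambda_u=\frac1q\sum_jy_j,\qquad\hat\phi_u(f)=\frac1q\sum_je^{-2\pi\ii fj/q}\,\1_{[0,y_j]}\in L^2(\R_+).
\]
Then $C(u)=e^{-\Lambda_u}$ and $\sum_f\|\hat\phi_u(f)\|^2=\Lambda_u$. Since $\max(y,y')=y+y'-\langle\1_{[0,y]},\1_{[0,y']}\rangle$, we have, for $|s|<h$,
\[
\log c_{uv}(s)=-\Lambda_u-\Lambda_v+\rho_{uv}(s),\qquad\rho_{uv}(s)=\sum_f\langle\hat\phi_u(f),\hat\phi_v(f)\rangle e^{2\pi\ii fs/q}.
\]
The sequence $(1-|s|/h)_+c_{uu}(s)$ is positive definite. Hence the numbers
\[
\mu_u(f)=\frac1q\sum_{|s|<h}(1-|s|/h)\,c_{uu}(s)\,e^{2\pi\ii fs/q}
\]
are nonnegative, and their sum is $e^{-\Lambda_u}$. Let $N=\ip{\Lambda_u}+1$ and $\nu_u(f)=\|\hat\phi_u(f)\|^2+e^N\mu_u(f)$, so that $\sum_f\nu_u(f)\le4N$.

Suppose that $u$ and $v$ have the same $N$, and write
\[
d_0(u,v)^2=\sum_{|s|<h}(1-|s|/h)(c_{uu}-c_{uv}-c_{vu}+c_{vv})(s).
\]
All four terms are at most $e^{1-N}$. Expand them by~\eqref{eq:taylor} at $\theta_0=\log c_{uu}(s)$. The linear terms add up to $q\sum_f\mu_u(f)\|\hat\phi_u(f)-\hat\phi_v(f)\|^2$. Bounding the remainders by Parseval's identity, we obtain
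\begin{equation}
\label{eq:d0}
d_0(u,v)^2\lesssim he^{-N}\Big[(\Lambda_u-\Lambda_v)^2+\sum_f\|\hat\phi_u(f)-\hat\phi_v(f)\|^2\{\nu_u(f)+\nu_v(f)\}\Big].
\end{equation}

\smallskip
\emph{Step 2: entropy on a fixed set $S$ of frequencies.} We claim that, for $0<\eps\le1$, the set $\{(\hat\phi_u(f))_{f\in S}:\Lambda_u\le N\}$ can be partitioned into $\exp\{O(|S|\eps^{-5/3})\}$ pieces of diameter $O(N\eps)$ in the Hilbert norm.

Let $Q=\lceil\eps^{-4/5}\rceil$ and $y^-=\min(\ip{Qy}/Q,Q)$, and split $\1_{[0,y_j]}=\1_{[0,y_j^-]}+\1_{(y_j^-,y_j]}$. The contribution of the first terms lies in a ball of radius $\sqrt N$ in a space of real dimension $2|S|Q^2$. Its covering number at radius $N\eps$ is at most $(3/\eps)^{2|S|Q^2}$.

The canonical Gaussian process of the Hilbert space, evaluated at the contribution of the second terms, equals
\[
\frac{\sqrt{|S|}}q\sum_j\{W_j(y_j)-W_j(y_j^-)\},
\]
where the $W_j$ are dependent standard Brownian motions. Let
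\[
V_j=\sup_{y\ge0}\frac{|W_j(y)-W_j(y^-)|}{(1+y)^{3/4}}.
\]
Then $(\Ex V_j^4)^{1/4}\lesssim Q^{-1/4}$. For $y\le Q$, this holds because the largest oscillation over $Q^2$ intervals of length $1/Q$ has $L^4$ norm $O(\sqrt{\log(2Q)/Q})$. For $y>Q$, it follows from Brownian scaling. By H\"older's inequality, the Gaussian process is bounded by $\sqrt{|S|}(q^{-1}\sum_jV_j^4)^{1/4}(1+N)^{3/4}$. Its expected supremum is thus $O(N\sqrt{|S|}Q^{-1/4})$. By Sudakov's inequality, the second contribution has log-covering number $O(|S|Q^{-1/2}\eps^{-2})$ at radius $N\eps$.

The two log-covering numbers add up to $O(|S|\eps^{-8/5}\log(3/\eps))$, which proves the claim.

\smallskip
\emph{Step 3: the partitions.} Let $l_*=\ip{\log_2q}$. For $0\le r\le l_*$, the profiles with $C(u)\le1/h$ form one cell of $\mathcal P_r$, of diameter at most $\sqrt2$.

For any other $u$, rank the frequencies by decreasing $\nu_u$. For $0\le l\le l_*$, let $S_l$ be the set of frequencies with rank in $[2^l,2^{l+1})$. Let $\alpha_l$ be $N^{-1}2^l\max_{S_l}\nu_u$, rounded up to a multiple of $1/l_*$. Since $\sum_l2^l\max_{S_l}\nu_u\le2\sum_f\nu_u(f)$, we have $\sum_l\alpha_l\le10$. In particular, there are only $e^{O(l_*)}$ possible sequences $(\alpha_l)$. The cell of $u$ in $\mathcal P_r$ is determined by
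\begin{itemize}
\item the integer $\ip{h\Lambda_u}$, which determines $N$, and the whole sequence $(\alpha_l)$;
\item the sets $S_0,\dots,S_r$;
\item for each $l\le r$, the piece of Step~2 for $S=S_l$ and $\eps=\eps_{l,r}:=(2^{0.9(r-l)}l_*)^{-3/5}$.
\end{itemize}
Thus $\log|\mathcal P_r|\lesssim2^rl_*+\sum_{l\le r}2^l2^{0.9(r-l)}l_*\lesssim2^rl_*$.

Let $u$ and $v$ lie in one such cell. On $S_l$ with $l\le r$, both $\nu_u$ and $\nu_v$ are at most $N\alpha_l2^{-l}$. On the remaining frequencies, use $\|\hat\phi_u-\hat\phi_v\|^2\le2(\nu_u+\nu_v)$, and note that $\nu_u^2$ and $\nu_v^2$ each have a sum of at most $N^2\sum_{l>r}\alpha_l^22^{-l}$ there. Since $N^3e^{-N}\lesssim1$, \eqref{eq:d0} gives
\[
\diam\mathcal P_r(u)\lesssim\sqrt h\Big(h^{-1}+\sum_{l\le r}\eps_{l,r}\sqrt{\alpha_l}\,2^{-l/2}+\sum_{l>r}\alpha_l2^{-l/2}\Big).
\]
Now $\eps_{l,r}=l_*^{-3/5}2^{-0.54(r-l)}$ and $\sum_l\sqrt{\alpha_l}\lesssim\sqrt{l_*}$. Summing the geometric series,
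\[
\sum_{r\le l_*}2^{r/2}\diam\mathcal P_r(u)\lesssim\sqrt h\Big(1+l_*^{-3/5}\sum_l\sqrt{\alpha_l}+\sum_l\alpha_l\Big)\lesssim\sqrt h.
\]
The same bound clearly holds when $C(u)\le1/h$.

For $r=l_*+i$ with $i\ge1$, let $\mathcal P_r$ be a grid of mesh $h^{-2-2^i}$. Then $\log|\mathcal P_r|\lesssim2^rl_*$, and the cells have squared diameter at most $h^{-2^i}$. These levels contribute a further $O(\sqrt h)$. As the whole space has diameter at most $\sqrt h$, \eqref{eq:part} completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:level}]
Almost surely, $X_t\le x$ is equivalent to $U_t\le G(x)$ for all $t$ and $x$. Writing $\xi=(\xi_1^{[j]},\dots,\xi_n^{[j]})$, we therefore have
\[
S_{n,k,h}\le2\|\B_n\|_{k,h},\qquad S_{n,k,h}^{[j]}\le2\|\B_n^\xi\|_{k,h}+2n^{-1}\|\xi\|_1\|\B_n\|_{k,h}.
\]
Apply Theorem~\ref{thm:main} conditionally on $\xi$, and use $\Ex\|\xi\|_2\le\sqrt n$ and $\Ex\|\xi\|_\infty\lesssim\sqrt{\log n}$. Uniformly over $\mathcal I_n$, both statistics have expectation $O(\sqrt k\log^7h)$.

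For a power of two $H$, let $T_{n,H}$ and $T_{n,H}^{[j]}$ be the maxima restricted to $h\le H$. For $h=2^l$ there are at most $l$ values of $k$, whence
\begin{equation}
\label{eq:tail}
\Ex|T_n-T_{n,H}|+\Ex|T_n^{[j]}-T_{n,H}^{[j]}|\lesssim\sum_{l>\log_2H}l^{-2}.
\end{equation}

For fixed $H$, we use Corollary~2.2 of \citet{BucKoj16}. It applies to stationary continuous vectors in dimension $H$ whose strong mixing coefficients decay like $r^{-a}$ for some $a>3+3H/2$. It states that the sequential empirical process and any fixed number of its multiplier replicates converge jointly to independent copies of a centered Gaussian process. On the copula scale, this process has continuous paths. By the continuous mapping theorem, $(T_{n,H},T_{n,H}^{[1]},\dots,T_{n,H}^{[M]})$ converges to independent copies of $T_H=\max_{k\le h\le H}\|\D\|_{k,h}/w_{k,h}$, the maximum being over powers of two. Here $\|\D\|_{k,h}$ is the supremum norm on $[0,1]\times\Uc_{k,h}$ of the centered Gaussian process with covariance
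\[
\Cov\{\D(s,u),\D(s',v)\}=(s\wedge s'-ss')\sum_{t\in\Z}\Cov\{I_0(u),I_t(v)\}.
\]
By Fatou's lemma, the sum of $\Ex\|\D\|_{k,h}/w_{k,h}$ over all pairs of powers of two is finite. Hence $T_H$ increases to a finite limit $T$. Together with~\eqref{eq:tail}, this proves the joint convergence.

The same summability shows that $T$ is the norm of a centered Gaussian element of a separable Banach space, namely the $c_0$-sum of the spaces of continuous functions on $[0,1]\times\Uc_{k,h}$. Such a norm can have an atom only at the left endpoint of its support \citep{Tsi75}, and this endpoint is zero. It thus suffices to show that $\D$ does not vanish identically.

Suppose that the sequence $\1(U_t\le1/2)-1/2$ had long-run variance zero. Its covariances decay geometrically, so its partial sums would be bounded in $L^2$. It would then equal $Z_t-Z_{t+1}$, where $Z_t$ is a fixed measurable function of $(X_{t+j})_{j\in\Z}$ \citep{Leo61}. This gives $e^{2\pi\ii Z_{t+1}}=-e^{2\pi\ii Z_t}$, which contradicts mixing. Hence $T$ has a continuous d.f. Joint convergence to independent copies of such a variable implies $\hat p_n\leadsto\mathrm{Uniform}(0,1)$ for any $M_n\to\infty$ \citep[Corollary~4.3]{BucKoj19}.
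\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:power}]
Fix arbitrary data. The replicate $S_{n,k,h}^{[1]}$ is at most $4\sup_A|n^{-1/2}\sum_{t\in A}\xi_t^{[1]}|$, where $A$ ranges over the sets $\{t\le i:\bm Y_t^{(h)}\le\bm x\}$ with $i\le n$ and $\bm x\in\mathcal X_{k,h}$. The increments of this Gaussian process have variance at most $(2\ell_n+1)|A\triangle A'|/n$.

For each of the at most $h^k$ choices of lags, these sets are traces of orthants in dimension $k+1$. They form a class of Vapnik--Chervonenkis dimension at most $k+1$. By the bound of \citet{Hau95}, the whole family has log-covering number $O(k\log(h/\eps))$ at radius $\eps\le1$ in the metric $(|A\triangle A'|/n)^{1/2}$. Dudley's bound gives $\Ex S_{n,k,h}^{[1]}\lesssim\sqrt{\ell_nk\log h}$. Summing over $\mathcal I_n$, we get $\Ex T_n^{[1]}\lesssim\sqrt{\ell_n}$ whatever the law of the data. Therefore, for any $z>0$,
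\begin{equation}
\label{eq:pz}
\Ex\hat p_n=\Pr(T_n^{[1]}\ge T_n)\le\Pr(T_n<z)+O(\sqrt{\ell_n}/z).
\end{equation}

Round $k$ and $h$ up to powers of two $k'$ and $h'$. Then $(k',h')\in\mathcal I_n$ and $T_n\ge S_{n,k,h}/w_{k',h'}$. Take $z=\sqrt n\Delta/(2w_{k',h'})$. Under~\eqref{eq:alt}, Markov's inequality gives $\Pr(T_n<z)\le2\sqrt{Lk}/(\sqrt n\Delta)$, and the first assertion follows. The second follows from~\eqref{eq:pz} with $z=n^{1/4}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
We use the second moment method for mixtures \citep[see][]{IngSus03}. Let $b=\ip{k/6}\ge3$ and $\delta=\eta\sqrt{b\log b/n}\le1$. Let $\mathcal F$ be the set of integers $1\le f<b/2$, so that $|\mathcal F|\ge b/4$. Call a value in $(1-1/b,1]$ a \emph{peak}.

\smallskip
\emph{Construction.} For $f\in\mathcal F$, define $g_f$ on $[0,1]^{3b}$ as follows. If the first $b$ coordinates contain exactly one peak, at position $i$, and the last $b$ coordinates contain exactly one, at position $j$, let $g_f=\cos\{2\pi f(j-i)/b\}$. Otherwise let $g_f=0$. Integrating $g_f$ over the first $b$ coordinates, or over the last $b$, gives zero. The $g_f$ are orthogonal and bounded by one.

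Let $(\zeta_t)$ be an auxiliary i.i.d.\ uniform sequence. Call $t>n/2$ a \emph{start} if $\zeta_t=\max_{|l-t|<3b}\zeta_l$. This has probability $1/(6b-1)$, and the \emph{segments} $[t,t+3b)$ attached to the starts are disjoint. Given the starts, fill the segments independently according to the density $1+\delta g_f$, and let all other observations be i.i.d.\ uniform. Let $P_f$ be the resulting law of the data. A stretch of $b$ consecutive indices cannot meet both outer thirds of a segment, so the corresponding observations are i.i.d.\ uniform.

\smallskip
\emph{Size of the change.} Let $A=\{0\le j<6b:\cos(2\pi fj/b)\ge2^{-1/2}\}$. Let $x_j=1-1/b$ for $j\in A$ and $x_j=\infty$ for the other $0\le j<h$, so that $\bm x\in\mathcal X_{k,h}$. The event $E_t=\{\bm Y_t^{(h)}\le\bm x\}$ says that $t+A$ contains no peak. Under $P_0$, it has probability $\pi_0=(1-1/b)^{|A|}\ge4^{-6}$. Given the starts, its probability under $P_f$ is
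\[
\pi_0\prod_{\text{segments}}\{1+\delta\,\Ex_{P_0}(g_f\mid E_t)\}.
\]
Consider a segment with outer thirds $J$ and $J'$. The sum of $e^{2\pi\ii fj/b}$ over $b$ consecutive integers vanishes, so the sum over $J\setminus(t+A)$ is minus the sum over $J\cap(t+A)$. Hence
\[
\Ex_{P_0}(g_f\mid E_t)=\operatorname{Re}(\bar z_Jz_{J'}),\qquad z_J=\frac1b\Big(1-\frac1b\Big)^{|J\setminus(t+A)|-1}\sum_{j\in(J-t)\cap A}e^{2\pi\ii fj/b}.
\]
Both $z_J$ and $z_{J'}$ lie in the closed sector $|\arg z|\le\pi/4$, so this quantity is nonnegative. If the segment lies in $[t,t+6b)$, then $z_J=z_{J'}$. In that case $|z_J|\gtrsim1$, because the sector contains at least one eighth of any group of roots of unity.

For $t>n/2$, there is a start in $[t,t+3b)$ with probability $3b/(6b-1)\ge1/2$. Consequently, $P_f(E_t)-\pi_0$ is nonnegative for all $t$, vanishes for $t\le n/4$, and is $\gtrsim\delta$ for $t>n/2$. It follows that
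\[
|\Ex_{P_f}\{\D_n(\ip{n/4},\bm x)\}|\gtrsim\sqrt n\,\delta\gtrsim\eta\sqrt{k\log k}.
\]
The series can be generated from independent variables attached to the integers, with the content of a segment attached to its start. The event $E_t$ then depends only on the variables with index in $(t-6b,t+9b)$. Hence
\begin{equation}
\label{eq:var}
\Var_{P_f}\Big(\frac1{\sqrt n}\sum_{t=1}^na_t\1_{E_t}\Big)\le\frac{30b}4\le2k\qquad\text{whenever }\|a\|_\infty\le1.
\end{equation}
This shows that $P_f\in\mathcal A_n(k,h,c\eta\sqrt{k\log k/n})$ for a universal $c>0$.

\smallskip
\emph{Indistinguishability.} Reveal the starts, whose law does not depend on $f$, and the complete content of all segments that meet the sample. This can only increase total variation distances. There are $B\le n/b$ such segments. Given the starts, orthogonality shows that the $\chi^2$ divergence of the mixture $\bar P=|\mathcal F|^{-1}\sum_fP_f$ from $P_0$ is at most
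\[
\frac{(1+\delta^2)^B-1}{|\mathcal F|}\le\frac{b^{\eta^2}-1}{|\mathcal F|}\le\frac{\eta^2b}{|\mathcal F|}\le4\eta^2.
\]
The total variation distance between $\bar P$ and $P_0$ is therefore at most $\eta$. Hence $\Ex_{P_f}(\Psi)\le\Ex_{P_0}(\Psi)+\eta$ for some $f$.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:iid}]
We may take the $X_t$ to be standard uniform. For bounded $h$, it suffices to consider $u=(1/2,1,\dots,1)$ and to apply Khintchine's inequality.

For large $h$, use the preceding construction with $k=h$ and $\eta=1/4$, and let
\[
Z=\sup_{u\in[0,1]^h}\Big|\frac1{\sqrt n}\sum_{t=1}^n\Big\{\1(\bm Y_t^{(h)}\le u)-\prod_ju_j\Big\}\Big|.
\]
Under $P_f$, the variable $n^{-1/2}\sum_{t\le n}(\1_{E_t}-\pi_0)$ is at most $Z$. Its mean is $\gtrsim\sqrt{h\log h}$, and its variance is at most $2h$ by~\eqref{eq:var}. By Chebyshev's inequality, there is a universal $c'>0$ such that $P_f(Z\ge c'\sqrt{h\log h})\ge3/4$ for all $f$, once $h$ is large enough. Since $\bar P$ is within $1/4$ of $P_0$ in total variation, the same event has probability at least $1/2$ under $P_0$.
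\end{proof}

\end{document}
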